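# Foes Can Replace Chance in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that conflict among players can take the place of chance moves. Fix any number of players and a finite set of rational payoff vectors, none of which is best for everyone. Every game whose cells are explicitly listed lotteries over this set can be converted, in polynomial time, into a game without lotteries over the same set. The equilibria of the new game project exactly onto those of the old one, and approximation error grows by only a constant factor.

As a result, for every fixed number of players and every finite set of rational payoff vectors, finding a high-precision Nash equilibrium is polynomial-time solvable, CLS-complete, or PPAD-complete. Apart from indifferent players, the first case is exactly the one in which every game has a coordination or an adversarial equilibrium, the two conditions used by friend-or-foe Q-learning.

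## 1. Introduction

Multiagent reinforcement learning is best understood when the agents are friends or foes. Building on Hu and Wellman (1998), Littman (2001) showed that friend-or-foe Q-learning (FFQ) finds equilibrium values in games with a coordination or an adversarial equilibrium. Games with neither were left open. One might hope that other relationships, such as nearly perfect opposition, have efficient algorithms of their own.

This paper describes a relationship by the set of payoff vectors that can occur. It determines what games can be expressed with each such finite set, and how hard they are to solve at high precision.

Earlier work treats particular families of payoffs. Daskalakis et al. (2009) and Chen et al. (2009) proved that finding equilibria of unrestricted games is PPAD-complete. Abbott et al. (2005) reduced general two-player games to win-lose games. Chen et al. (2007) extended this to inverse-polynomial accuracy, and Batziou et al. (2026) to sparse win-lose games. Brandt et al. (2009) obtained hardness for games whose outcomes are rankings of the players. With unrestricted numerical payoffs, two friends against one foe is CLS-complete (Anagnostides et al., 2025), and two against two is PPAD-complete (Anagnostides et al., 2026; Bernasconi et al., 2026).

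The obstacle to a general theory is that a finite set of outcomes offers no way to write intermediate payoffs. Lotteries would supply them. However, players who must generate a lottery themselves may prefer to rig it.

The main result, Theorem 3, shows that rigging can be prevented in *every* equilibrium, provided only that no outcome is best for all players. It holds for any fixed number of players. It preserves the whole equilibrium set under projection, preserves values up to a fixed rescaling, and loses only a constant factor in accuracy. Three consequences follow.

- Every finite outcome set is polynomial-time solvable, CLS-complete, or PPAD-complete (Theorem 6), in the spirit of Schaefer's (1978) classification of satisfiability problems. There is a corresponding classification for finite-horizon Markov games (Theorem 9).
- If the contested outcomes, defined below, do not lie on a line, even constant accuracy takes quasi-polynomial time under the exponential time hypothesis for PPAD (Theorem 7). This includes two-player win-lose games.
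- When no player is indifferent among the contested outcomes, the polynomial-time case coincides with the conditions of FFQ (Theorem 8).

### 1.1 Definitions

The number of players $n\ge2$ is fixed. A *one-stage game* has finite action sets $A_1,\dots,A_n$. It assigns an *outcome* $R(a)\in\mathbb Q^n$ to each *cell* $a\in A=A_1\times\cdots\times A_n$.

Players choose independently according to *policies* $\pi=(\pi_1,\dots,\pi_n)$, with expected payoffs $R(\pi)$. The *regret* of player $i$ is
$$\max_{a_i}R_i(a_i,\pi_{-i})-R_i(\pi).$$
In an *$\varepsilon$-equilibrium*, all regrets are at most $\varepsilon$. An *equilibrium* has $\varepsilon=0$.

Following Littman (2001), a *coordination equilibrium* gives every player its largest payoff in the game. An *adversarial equilibrium* is an equilibrium with $R_i(\pi_i,\pi'_{-i})\ge R_i(\pi)$ for every $i$ and every $\pi'_{-i}$.

Let $\Omega\subset\mathbb Q^n$ be finite and nonempty. An *$\Omega$-game* has all its outcomes in $\Omega$. The problem $\mathrm{NASH}(\Omega)$ is to find an $\varepsilon$-equilibrium, given the table of an $\Omega$-game and $\varepsilon>0$ in binary.

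A *top* of a set of outcomes is a member that is at least as good as every other member for every player. A game has a coordination equilibrium exactly when its set of outcomes has a top.

Delete the top of $\Omega$ repeatedly until there is none, and call what remains the *contested set* $\Omega^\circ$. It may be empty. Any subset of $\Omega$ without a top lies in $\Omega^\circ$, since otherwise its earliest deleted member would be its top. Hence

$$\text{an $\Omega$-game has a coordination equilibrium or is an $\Omega^\circ$-game.}\tag{1}$$

Suppose $\Omega^\circ$ is nonempty and lies on a line with direction $d$. Then $d$ has entries of both signs. If it has $k$ positive and $k'$ negative entries, with the sign chosen so that $k\ge k'$, then $\Omega^\circ$ has *type* $(k,k')$.

A *team game of type $(k,k')$* pays some amount $u(a)$ to each of $k$ players and $-u(a)$ to each of $k'$ others. Up to shifting and rescaling payoffs, an $\Omega^\circ$-game of this type is such a team game together with indifferent players.

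Finally, a *lottery game over $\Omega$ with $M$ tickets* lists an outcome $o(a,t)\in\Omega$ for every cell $a$ and every $t\in\mathbb Z_M$. Its payoffs are $R(a)=\frac1M\sum_t o(a,t)$, and its size is $|A|M$.

### 1.2 Markov Games

The Markov games in this paper have $H$ stages, separate states for each stage, and one start state. Payoffs and transitions are given by rational tables. The *return* of a trajectory is the sum of its payoff vectors, with any discounting absorbed into the payoffs. A game has *returns in $\Omega$* if every trajectory that can occur has its return in $\Omega$. Regret is measured from the start state.

Given policies for later stages, the Q functions at a state define a one-stage game. Choosing an $(\varepsilon/H)$-equilibrium of this game at every reachable state, working backward, gives an $\varepsilon$-equilibrium of the Markov game.

## 2. Jointly Controlled Lotteries

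The classical way to remove chance is the jointly controlled lottery (Aumann & Maschler, 1995). Each player names a *seed* in $\mathbb Z_M$, and the sum of the seeds selects the ticket. Any one player can make the ticket uniform.

This device keeps the original equilibria, but it can add others. For example, in a lottery between $(1,1)$ and $(0,0)$, two players can settle on seeds that always select $(1,1)$. This section identifies lotteries for which the device is safe.

**Proposition 1** *Suppose $\Omega$ has no top. After renumbering the players and applying an increasing rational affine map to each player's payoffs, $\Omega\subset[-1,1]^n$ and there are a subset $\Phi\subseteq\Omega$, a strictly positive vector $w$, a set of players $J\supseteq\{1,2\}$, and a rational vector $p$ such that:*

1. *$w\cdot o=0$ for all $o\in\Phi$;*
2. *$\sum_{i\in J}o_i\le0$ for all $o\in\Omega$;*
3. *$p$ and $-p$ are means of lotteries over $\Phi$ with rational probabilities, $p_1=-p_2=\theta>0$, and $p_i=0$ for the other $i\in J$.*

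**Proof:** For strictly positive $w$, let $\Phi(w)$ be the set of outcomes maximizing $w\cdot o$. If it were always a single outcome, that outcome would be locally constant in $w$, and therefore constant. Letting $w$ approach each coordinate vector would show that it is a top.

So choose $w$ with $\Phi=\Phi(w)$ as large as possible, and note that $|\Phi|\ge2$. Translate the average of $\Phi$ to zero. Then $w\cdot o$ is zero on $\Phi$ and negative on the rest of $\Omega$. Let $U\ne\{0\}$ be the span of $\Phi$.

Every nonnegative $v$ orthogonal to $U$ satisfies $v\cdot o\le0$ on $\Omega$. Otherwise there would be a first $s>0$ at which $(w+sv)\cdot o=0$ for some $o\notin\Phi$, and $\Phi(w+sv)$ would be larger than $\Phi$.

Let $I$ be the set of coordinates that do not vanish identically on $U$. Consider nonzero, nonnegative vectors supported in $I$ and orthogonal to $U$. One is obtained by setting the entries of $w$ outside $I$ to zero. Choose such a vector $v$ with minimal support $J$. The definition of $I$ gives $|J|\ge2$. Number the players so that $1,2\in J$.

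Any $v'$ supported in $J$ and orthogonal to $U$ is a multiple of $v$. If it were not, $v'-(\min_{i\in J}v'_i/v_i)\,v$ would contradict minimality. Thus $v$ can be taken rational, and the projection of $U$ onto the coordinates in $J$ is the entire hyperplane orthogonal to $v$.

Multiply the payoffs of each $i\in J$ by $v_i$. Then multiply all payoffs by one small positive rational to place them in $[-1,1]$, and adjust $w$ inversely. Properties 1 and 2 hold.

Now $U$ contains a rational vector whose coordinates in $J$ are $(1,-1,0,\dots,0)$. Since $\Phi$ averages to zero, this vector can be written as $\sum_{o\in\Phi}\alpha_o o$ with rational coefficients summing to zero. For small rational $\theta>0$, the probabilities $1/|\Phi|\pm\theta\alpha_o$ give Property 3. ■

Use this normalization through the end of Section 3, and put $W=\sum_iw_i/\min_iw_i$. Note that $|p_i|\le1$ for all $i$.

**Proposition 2** *Let $G'$ be a lottery game in which every lottery is either a single outcome or supported on $\Phi$. Form $\hat G$ by letting the sum of all players' seeds select the ticket. Dropping the seeds from an $\varepsilon$-equilibrium of $\hat G$ gives a $W\varepsilon$-equilibrium of $G'$ and changes each expected payoff by at most $W\varepsilon$.*

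**Proof:** Let $\hat V$ and $V'$ be the expected payoff vectors in the two games, and let $\delta_i$ be the regrets in $G'$. In $\hat G$, player $i$ can combine a best response for $G'$ with a uniform seed. Therefore
$$0\le\delta_i\le\hat V_i-V'_i+\varepsilon .$$
Within each lottery, $w\cdot o$ does not depend on the ticket, so $w\cdot\hat V=w\cdot V'$. The nonnegative right-hand sides thus have $w$-weighted sum $\varepsilon\sum_iw_i$. Each is at most $W\varepsilon$, which gives both claims. ■

## 3. Audited Lotteries

Propositions 1 and 2 let a deterministic game make a small *transfer* between players 1 and 2: a payoff vector $Tp$ with $T\in[-1,1]$. This section uses transfers to police all other lotteries.

The original game is played only when a key matches a lock. Player 2 earns a transfer for predicting the lock, as in the hide-and-seek games used in earlier reductions (Althöfer, 1994; Daskalakis et al., 2009). Player 1 earns a transfer for detecting bias in player 2's key and ticket. The important point is that player 1 audits *all* key values at once, while cheating has an effect only at the value that matches the lock.

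### 3.1 Construction

Let $G$ be a lottery game over $\Omega$ with $M$ tickets. Set
$$N=\lceil 312\,n^2/\theta^2\rceil ,$$
which depends only on $\Omega$.

A *probe* is a tuple $(\sigma,i,a_{-2},t_1)$ consisting of a sign, a player, actions for all players other than 2, and an element of $\mathbb Z_M$. It defines the functions
$$\varphi(a_2,t_2)=\sigma\,o_i\big((a_2,a_{-2}),\,t_1+t_2\big),\qquad
\bar\varphi(a_2)=\frac1M\sum_{t_2}\varphi(a_2,t_2).$$
The actions named in a probe are hypothetical. They need not be the ones played.

In the intermediate game $G'$, the following choices are made simultaneously.

- Every player $i$ chooses $a_i\in A_i$.
- Every $i\in J$ chooses $x_i\in\mathbb Z_N$. The *key* is $x_2$, and the *lock* is $\ell=\sum_{i\in J\setminus\{2\}}x_i$.
- Player 1 chooses $t_1\in\mathbb Z_M$ and an *audit*, which is a list of probes $(\varphi_j)_{j\in\mathbb Z_N}$.
- Player 2 chooses $t_2\in\mathbb Z_M$ and a *guess* $g\in\mathbb Z_N$.

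Define
$$f=\varphi_{x_2}(a_2,t_2)-\frac1N\sum_j\bar\varphi_j(a_2),\qquad
X(\ell,x_2)=\frac16\Big(f-\mathbf 1[\ell=g]+\frac1N\Big).\tag{2}$$
For fixed $a_2,t_2,g$ and audit, $X$ is an $N\times N$ matrix with entries in $[-\frac12,\frac12]$.

The diagonal is needed for playing $G$, so its transfers must be moved. For each $j$, subtract $X(j,j)$ from positions $(j,j)$ and $(j+2,j+1)$, and add it to positions $(j,j+1)$ and $(j+2,j)$. Call the result $T$.

Since $N\ge4$, each position changes at most once. Thus $T$ has zero diagonal, entries in $[-1,1]$, and the same row and column sums as $X$. In particular,

$$\mathbb E\,T=\mathbb E\,X\quad\text{if some $x_i$ is uniform and independent of all other choices.}\tag{3}$$

If $\ell=x_2$, the outcome of $G'$ is $o(a,t_1+t_2)$. Otherwise, $G'$ uses the lottery for $p$ with probability $(1+T)/2$ and the lottery for $-p$ with the remaining probability. Its payoff vector is therefore
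$$R'=\mathbf 1[\ell=x_2]\;o(a,t_1+t_2)+T(\ell,x_2)\,p.\tag{4}$$

All these lotteries can be listed with a common number of tickets that is a constant multiple of $M$. Adding seeds as in Proposition 2 gives an $\Omega$-game $\hat G$. There are at most $(2n|A|M)^N$ audits, so the construction takes polynomial time for fixed $\Omega$.

### 3.2 Analysis

**Theorem 3** *Let $\Omega\subset\mathbb Q^n$ be finite and nonempty, with no top. There are constants $C,N$ and a vector $c$, depending only on $\Omega$, with the following property. From any lottery game $G$ over $\Omega$, one can construct in polynomial time an $\Omega$-game $\hat G$ with action sets $A_i\times B_i$. For policies $\hat\pi$ in $\hat G$, write $\pi$ for their marginals on the sets $A_i$.*

*(a) If $\hat\pi$ is an $\varepsilon$-equilibrium of $\hat G$, for any $\varepsilon\ge0$, then $\pi$ is a $C\varepsilon$-equilibrium of $G$, and*
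$$\hat R(\hat\pi)=c+\frac{R(\pi)-c}{N}\tag{5}$$
*holds to within $C\varepsilon$ in each coordinate.*

*(b) If every player, with at most one exception, chooses from $B_i$ uniformly and independently of $a_i$, then Equation 5 holds exactly.*

*Consequently, the marginals of the equilibria of $\hat G$ are precisely the equilibria of $G$.*

**Proof:** Work in the normalization of Proposition 1, with $c=0$. Undoing it changes only $C$ and $c$.

*Measuring bias.* Fix policies in $G'$ with marginals $\pi$. Define
$$\beta(j,\varphi)=\mathbb E\Big[\mathbf 1[x_2=j]\,\varphi(a_2,t_2)-\frac{\bar\varphi(a_2)}N\Big],$$
$$B=\sum_j\max_\varphi\beta(j,\varphi),\qquad \rho=\max_j\Pr[\ell=j]\ge\frac1N .$$
The number $B$ depends only on player 2's policy. Probes come with both signs, so $\max_\varphi\beta(j,\varphi)=\max_\varphi|\beta(j,\varphi)|$.

For a fixed audit, $\mathbb Ef=\sum_j\beta(j,\varphi_j)$. The best audit therefore has $\mathbb Ef=B$. If $(x_2,t_2)$ is uniform and independent of $a_2$, then $B=0$ and every audit has $\mathbb Ef=0$.

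Let $Y_i=\mathbb E\big[\mathbf 1[\ell=x_2]\,o_i(a,t_1+t_2)\big]$. Condition on the choices of all players other than 2, which are independent of player 2's choices. This shows that $Y_i-R_i(\pi)/N$ is the expectation of $\beta(\ell,\varphi)$, where $\varphi$ is the probe $(+1,i,a_{-2},t_1)$ formed from the actual choices. Hence, for any policies,
$$\big|Y_i-R_i(\pi)/N\big|\le\sum_j\Pr[\ell=j]\max_\varphi|\beta(j,\varphi)|\le\rho B.\tag{6}$$

*Three deviations.* Suppose the policies form an $\eta$-equilibrium of $G'$ with $\eta\le1/N$. Let $\delta_i$ be the regrets of $\pi$ in $G$, and put $b_i=(R_i(\pi)+\delta_i)/N$. In each deviation below, the player chooses a best response $a_i$ to $\pi_{-i}$ in $G$.

- A player $i\in J\setminus\{1,2\}$ can choose $x_i$ uniformly. This makes the lock uniform and leaves $B$ unchanged. Since $p_i=0$, Equation 6 gives a payoff of at least $b_i-B/N$.
- Player 1 can do the same and use the best audit. Equations 2 and 3 give $\mathbb ET=B/6$, so its payoff is at least $b_1-B/N+\theta B/6$.
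- Player 2 can choose $(x_2,t_2)$ uniformly and guess the most likely lock. The bias becomes zero and $\mathbb ET=-(\rho-1/N)/6$. Its payoff is $b_2+\theta(\rho-1/N)/6$.

Add the equilibrium inequalities of the players in $J$. Their actual transfers cancel because $\sum_{i\in J}p_i=0$. Using $n/N\le\theta/12$ gives
$$\sum_{i\in J}Y_i+n\eta\ \ge\ \sum_{i\in J}b_i+\frac{\theta}{12}B+\frac\theta6\Big(\rho-\frac1N\Big).\tag{7}$$

*The lock is hard to predict.* Property 2 of Proposition 1 gives $\sum_{i\in J}Y_i\le0$. Also $b_i\ge-1/N$ and $\eta\le1/N$. Equation 7 therefore implies $\theta(\rho-1/N)/6\le2n/N$, so
$$\rho\le\frac{13n}{\theta N}\le\frac{\theta}{24n}.\tag{8}$$

*Bias and regret are small.* By Equations 6 and 8,
$$\sum_{i\in J}Y_i\le\frac1N\sum_{i\in J}R_i(\pi)+\frac\theta{24}B.$$
Substituting this into Equation 7 yields
$$\frac1N\sum_{i\in J}\delta_i+\frac\theta{24}B\le n\eta.\tag{9}$$
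Thus $\delta_i\le nN\eta$ for $i\in J$. Equations 8 and 9 also give $\rho B\le\eta$.

A player $i\notin J$ affects none of $T$, $\rho$ and $B$. Applying Equation 6 before and after its deviation gives $\delta_i/N\le\eta+2\rho B\le3\eta$.

*Values.* The deviations above pay players 1 and 2 at least $R_1(\pi)/N$ and $R_2(\pi)/N$. Their actual payoffs are $Y_1+\theta\,\mathbb ET$ and $Y_2-\theta\,\mathbb ET$. Since $|Y_i-R_i(\pi)/N|\le\eta$, it follows that $\theta|\mathbb ET|\le2\eta$. By Equation 4, each player's payoff in $G'$ is within $3\eta/\theta$ of $R_i(\pi)/N$.

All regrets in $G$ and all value errors are therefore at most $2nN\eta$. The same bound holds for $\eta>1/N$, because these quantities never exceed 2. Proposition 2, with $\eta=W\varepsilon$, proves (a) with $C=(2nN+1)W$.

*Part (b).* At least one of players 1 and 2 makes all its additional choices uniformly and independently. Its seed makes the payoffs of $\hat G$ equal to those of $G'$, and Equation 3 applies.

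If it is player 2, then $B=0$, so $Y=R(\pi)/N$ and $\mathbb Ef=0$. If it is player 1, then $(\ell,t_1+t_2)$ is uniform and independent of $(a,x_2,g)$, so again $Y=R(\pi)/N$. In this case the uniform signs in the audit give $\mathbb Ef=0$. In both cases $\Pr[\ell=g]=1/N$. Hence $\mathbb ET=0$, and Equation 5 follows.

Finally, extend an equilibrium of $G$ by uniform choices from the sets $B_i$. Part (b) applies to these policies and to every unilateral deviation from them, so they form an equilibrium of $\hat G$. The converse is (a) with $\varepsilon=0$. ■

## 4. Classifying Outcome Sets

The classification uses the following earlier results. Payoffs lie in $[-1,1]$, and accuracies are given in binary unless stated otherwise.

**Fact 1:** Finding an $\varepsilon$-equilibrium is in PPAD (Daskalakis et al., 2009; Etessami & Yannakakis, 2010). With inverse-polynomial $\varepsilon$, it is PPAD-hard for two-player games (Chen et al., 2009) and for team games of type $(2,2)$ (Anagnostides et al., 2026, Theorem 1.1; Bernasconi et al., 2026).

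**Fact 2:** For team games of type $(k,1)$, the problem is in CLS and can be solved in time polynomial in the input size and $1/\varepsilon$ (Anagnostides et al., 2023).

**Fact 3:** Given a symmetric rational matrix $K$ and $\delta>0$, it is CLS-hard to find a probability vector $y$ with $(Ky)_j\le y^{\mathsf T}Ky+\delta$ for all $j$ (Ghosh & Hollender, 2024).

**Fact 4:** For some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium of an $m\times m$ game takes time $m^{\log^{1-o(1)}m}$, assuming the exponential time hypothesis for PPAD (Rubinstein, 2016).

Theorem 3 is applied through the next observation.

**Proposition 4** *Fix rational vectors $d_1,\dots,d_q$ in the span of the differences of members of $\Omega$, and let $\bar o$ be the average of $\Omega$. There is a constant $\kappa>0$ with the following property. Given functions $u_1,\dots,u_q:A\to[-1,1]$ whose values are multiples of $1/D$, one can construct a lottery game over $\Omega$ with payoffs $\bar o+\kappa\sum_j u_j(a)d_j$ in time polynomial in $|A|$ and $D$.*

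**Proof:** Write $d_j=\sum_o\alpha_{jo}\,o$ with rational coefficients satisfying $\sum_o\alpha_{jo}=0$. In cell $a$, give outcome $o$ probability $1/|\Omega|+\kappa\sum_ju_j(a)\alpha_{jo}$. For small rational $\kappa$ these numbers are nonnegative. They have a common denominator that is a constant multiple of $D$. ■

Two uses of this proposition are needed. In each, the unused players have one action.

**Planar embedding:** If the outcome set does not lie on a line, some two coordinates are linearly independent on its difference space. Choose $d_1,d_2$ equal to $(1,0)$ and $(0,1)$ in those coordinates. This represents any two-player game.

**Team embedding:** If the outcome set has type $(k,k')$, use its direction $d$. This represents any team game with at most $k$ players on one side and $k'$ on the other.

Both embeddings multiply regrets by positive constants. Rounding payoffs to the nearest multiple of $1/D$ changes regrets by at most $1/D$, which suffices for Facts 1 and 4. Fact 3 involves exponentially small errors, so it needs another step. The idea of having a foe enforce agreement between two friends comes from Anagnostides et al. (2025). Here the foe also enforces a binary expansion.

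**Proposition 5** *Finding an $\varepsilon$-equilibrium of a team game of type $(2,1)$ is CLS-hard even when all payoffs are multiples of $1/D$ in $[-1,1]$, with $D$ given in unary and $\varepsilon$ in binary.*

**Proof:** Start with an $m\times m$ instance of Fact 3. Shift and scale so that the entries lie in $[0,1)$, adjusting $\delta$. Truncate the entries to $b\ge1$ bits, where $2^{-b}\le\delta/2$. It suffices to solve the truncated instance to accuracy $\delta/2$.

Write its matrix as $K=\sum_{r=1}^{b+1}\omega_rK^{(r)}$. Here each $K^{(r)}$ is a zero-one matrix, $\omega_r=2^{-r}$ for $r\le b$, $\omega_{b+1}=2^{-b}$, and $K^{(b+1)}=0$.

The first friend chooses a pair $(j,r)$ using policy $z$. The second chooses an index using policy $y$. Put
$$q(z,y)=\sum_{j,r,j'}z(j,r)\,K^{(r)}_{jj'}\,y(j'),\qquad y^+(j,r)=\omega_r\,y(j).$$
Then $y^+$ is a policy for the first friend, and $q(y^+,y')=y^{\mathsf T}Ky'$.

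Define the linear expressions
$$e_{j,1}=z(j,1)-\tfrac12y(j),$$
$$e_{j,r}=z(j,r)-\tfrac12z(j,r-1)\quad(2\le r\le b),$$
$$e_{j,b+1}=z(j,b+1)-z(j,b).$$
They all vanish when $z=y^+$. Let $v=\max_{j,r}|e_{j,r}|$ and $L=9m(b+1)$. Induction on $r$ bounds $|z(j,r)-y^+(j,r)|$ by $2v$ for $r\le b$, and then by $3v$ for $r=b+1$. Thus $\|z-y^+\|_1\le Lv/3$.

The foe chooses a pair $(j,r)$ and a sign $\sigma$, and the friends receive $q-L\sigma e_{j,r}$. In each cell this is a multiple of $\frac12$ of magnitude at most $L+1$.

Consider an $\varepsilon$-equilibrium. Let $\lambda(z,y)$ be the average of $\sigma e_{j,r}$ under the foe's policy. The foe's equilibrium inequality gives $L\lambda(z,y)\ge Lv-\varepsilon$. For any probability vector $s$, linearity and $\lambda(s^+,s)=0$ give
$$\lambda(s^+,y)+\lambda(z,s)=\lambda(z,y).$$
Adding the friends' inequalities for the deviations $s^+$ and $s$ therefore gives
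$$q(s^+,y)+q(z,s)-2q(z,y)\le2\varepsilon-L\lambda(z,y)\le3\varepsilon-Lv.$$
Replacing $z$ by $y^+$ changes the left side by at most $Lv$. By symmetry of $K$,
$$2s^{\mathsf T}Ky-2y^{\mathsf T}Ky\le3\varepsilon.$$
Taking $\varepsilon=\delta/3$ solves the instance. Dividing the payoffs and $\varepsilon$ by $L+1$ gives the stated form, with $D=2(L+1)$. ■

**Theorem 6** *Fix $n\ge2$ and a finite nonempty set $\Omega\subset\mathbb Q^n$.*

1. *If $\Omega^\circ$ is empty or has type $(1,1)$, then $\mathrm{NASH}(\Omega)$ is solvable exactly in polynomial time.*
2. *If $\Omega^\circ$ has type $(k,1)$ with $k\ge2$, then $\mathrm{NASH}(\Omega)$ is CLS-complete. It is solvable in time polynomial in the input size and $1/\varepsilon$.*
3. *In every other case, $\mathrm{NASH}(\Omega)$ is PPAD-complete, even for inverse-polynomial $\varepsilon$.*

**Proof:** For the upper bounds, scan the table for a top. If there is none, Statement 1 shows that the game is an $\Omega^\circ$-game. In Cases 1 and 2, fix any actions for the indifferent players and normalize the other players' payoffs. Case 1 leaves a two-player zero-sum game, which is a linear program. Case 2 is covered by Fact 2. Membership in Case 3 is Fact 1.

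For hardness, apply Proposition 4 and then Theorem 3 to $\Omega^\circ$, which has no top. In Case 2, use the team embedding of the games in Proposition 5. In Case 3, either $\Omega^\circ$ has type $(k,k')$ with $k'\ge2$, or it does not lie on a line. Use the team or planar embedding, respectively, of the hard games in Fact 1, rounded with polynomially large $D$. ■

Because Theorem 3 loses only a constant factor, hardness also transfers at constant accuracy.

**Theorem 7** *Suppose $\Omega^\circ$ is nonempty and does not lie on a line. Assuming the exponential time hypothesis for PPAD, there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of an $\Omega$-game with $Z$ cells takes time $Z^{\log^{1-o(1)}Z}$.*

**Proof:** Round the games of Fact 4 using a sufficiently large constant $D$. The planar embedding and Theorem 3 produce $\Omega^\circ$-games with $Z=m^{O(1)}$ cells and reduce the required accuracy by a constant factor. Since $\log Z=\Theta(\log m)$, the bound follows. ■

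This nearly matches the general $Z^{O(\log Z)}$ algorithm for fixed $n$ and $\varepsilon$ (Lipton et al., 2003). The next theorem relates Case 1 to FFQ and uses no complexity assumption.

**Theorem 8** *Suppose $\Omega^\circ$ is empty or no player's payoff is constant on it. (This is automatic for $n=2$.) Then $\Omega$ falls in Case 1 of Theorem 6 if and only if every $\Omega$-game has a coordination or an adversarial equilibrium.*

**Proof:** For $n=2$, if one payoff were constant on a nonempty $\Omega^\circ$, the other player's favorite outcome would be a top. This justifies the parenthetical claim.

In Case 1, either $\Omega^\circ$ is empty, or $n=2$ and all $\Omega^\circ$-games are zero-sum after normalization. Equilibria of two-player zero-sum games are adversarial, so Statement 1 gives one direction.

For the converse, consider two games with neither kind of equilibrium. The first is Littman's (2001) version of chicken,
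$$R_1=\begin{bmatrix}-100&100\\50&66\end{bmatrix},\qquad R_2=R_1^{\mathsf T}.\tag{10}$$
Its outcomes have no top. In any equilibrium, someone uses the second action with positive probability, so the other player receives more than 50. That player is hurt if its opponent switches to the first action.

In the second game, two friends and a foe each choose a bit. The friends receive 1 if their bits agree and differ from the foe's, and 0 otherwise. The foe receives the negative. There is no top. Either friend can be held to 0 by the other two players, so an adversarial equilibrium would have value 0. But the friends can then hurt the foe by both choosing its less likely bit.

Outside Case 1, one of these games embeds as a lottery game $G$ over $\Omega^\circ$, and $G$ also has neither kind of equilibrium. Form $\hat G$ by Theorem 3. By part (a), any equilibrium $\hat\pi$ projects to an equilibrium $\pi$ and satisfies Equation 5 exactly. By part (b), each cell of $G$, and each joint deviation by the opponents of one player, can be reproduced in $\hat G$ with the same rescaling. Thus, if $\hat\pi$ were a coordination or an adversarial equilibrium, $\pi$ would be one as well. ■

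**Theorem 9** *Consider finding an $\varepsilon$-equilibrium, with $\varepsilon$ in binary, of a finite-horizon Markov game with returns in a fixed finite set $\Omega$. With deterministic transitions, the problem is polynomial-time solvable, CLS-complete, or PPAD-complete in Cases 1, 2 and 3 of Theorem 6, respectively. With stochastic transitions, the same holds if $\Omega$ lies on a line. Otherwise the stochastic problem is PPAD-complete.*

**Proof:** One-stage games are deterministic Markov games, so the hardness in Theorem 6 carries over. Lottery games are two-stage stochastic Markov games. If $\Omega$ does not lie on a line, the planar embedding for $\Omega$ itself and Fact 1 give the remaining hardness claim.

For deterministic transitions, dynamic programming finds each player's largest return and the largest total return. The returns have a top exactly when the latter is the sum of the former. In that event, following a trajectory with the largest total is an equilibrium. Otherwise all returns lie in $\Omega^\circ$.

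Now use backward induction as in Section 1.2. At any reachable state, differences between Q vectors lie in the span of the differences between returns, as can be seen by fixing a path to that state. Thus, when the returns lie on a line with direction $d$, each stage game has the form $u(a)d$ plus a constant vector.

Round $u$ to a precision that is a sufficiently small constant multiple of $\varepsilon/H$, which keeps the bit lengths polynomial. If $d$ does not have entries of both signs, the stage game has a top. Otherwise, linear programming, Fact 2, or Fact 1 applies according to the type. For returns not on a line, round the Q vectors and use Fact 1.

This takes polynomially many calls. PPAD and PLS are closed under polynomial-time Turing reductions (Buss & Johnson, 2012), and so is $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2022). The upper bounds follow. ■

## 5. Examples

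**Wins and draws:** With chess scoring, the outcomes $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ have type $(1,1)$. With three points for a win, the outcomes $(3,0)$, $(0,3)$ and $(1,1)$ have no top and do not lie on a line. The players still rank the outcomes in opposite orders, yet the problem is PPAD-complete and Theorem 7 applies.

**Chicken:** The four outcomes of Equation 10 have no top and do not lie on a line. Arranging copies of them in a larger table can reproduce, as a projection, the equilibrium set of any two-player game with rational payoffs.

**Win-lose games:** The contested set of $\{0,1\}^2$ is $\{(1,0),(0,1),(0,0)\}$. Theorem 7 extends the inverse-polynomial hardness of Chen et al. (2007) to a conditional quasi-polynomial lower bound at constant accuracy.

**Teams:** Two outcomes suffice for each class. The set $\{(1,0),(0,1)\}$ is polynomial-time solvable, $\{(1,1,0),(0,0,1)\}$ is CLS-complete, and $\{(1,1,0,0),(0,0,1,1)\}$ is PPAD-complete.

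**Friends facing risk:** Both players rank $(0,0)$, $(1,2)$ and $(3,3)$ in the same order. Every deterministic Markov game with these returns has a coordination equilibrium. With stochastic transitions, the players can disagree about gambles, and the problem becomes PPAD-complete.

## 6. Discussion

The lower bounds hold when the entire game is known. They therefore also constrain learners that must output equilibrium policies, since experience can be simulated from the tables. FFQ's guarantee concerns values, and no lower bound for computing values alone is claimed here.

The classification concerns which outcomes can occur. Restrictions on their arrangement, such as the existence of a potential function, can make games easy even when the outcome set is hard. The exponent and constants in Theorem 3 depend on $\Omega$, and the number of players is fixed throughout.

One question is not settled: constant accuracy for types $(k,k')$ with $k'\ge2$. Theorem 3 and the team embedding show that such a set has a polynomial-time approximation scheme exactly when team games of that type with arbitrary payoffs in $[-1,1]$ have one.

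## 7. Conclusions

If no member of a finite outcome set is best for everyone, the players' disagreement can be used to enforce lotteries over that set in every equilibrium. After tops are removed, the complexity class of the equilibrium problem therefore depends only on the affine hull of the remaining outcomes.

At high precision, the polynomial-time cases are coordination and opposition between two players, possibly with indifferent bystanders. Several friends against one foe give a CLS-complete problem, and every other case is PPAD-complete. Unless CLS problems can be solved in polynomial time, no further relationship defined by a finite set of outcomes has an efficient high-precision algorithm.
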